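# FILTER RECOVERY WITHOUT EXACT MEMORY: A SHARP ORACLE INEQUALITY FOR THE NORMALIZING FLOW FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Normalizing Flow Filter (NFF) learns a filter with a window of τ observations by minimizing an observation-only loss. Its global minimizers are known to recover the Bayes filter if that filter has exact τ-step memory and lies in the recognition family. We replace this statement by an error bound that holds for every fitted model and assumes neither exact memory, realizability, global optimality nor filter stability. If the hidden signal mixes in $m$ steps, the mean squared Hellinger error is at most a constant times $(\tau+m)^2(\varepsilon_{\tau/2}/\tau+\eta)$, plus a term exponentially small in τ. Here $\varepsilon_k$ is the information that a window of length $k$ loses about the state, and η is the excess training loss. The bound is uniform in the sequence length, allows the CRPS penalty, and extends to learned parameters. The factor $(\tau+m)^2$ has the optimal order. In particular, there are models with exact $(\tau+1)$-step memory in which the best window filter has error $O(\tau^{-2})$, yet every global NFF minimizer has error at least $1/16$.

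## 1 INTRODUCTION

Observation-only training of a filter is justified when a low loss implies an accurate posterior. The NFF (Anonymous, 2026) combines a recursive evidence lower bound (ELBO) with the continuous ranked probability score (CRPS) of future observations. Its main theorem proves this implication in an ideal case: the filter depends only on the last τ observations, the network represents it exactly, and the loss is minimized globally.

Exact memory already fails for a scalar autoregression observed in Gaussian noise. Appendix C of that paper therefore studies approximate forgetting. It bounds the optimal *value* of the ELBO gap under two exponential forgetting assumptions, one for each direction of the KL divergence. It leaves open the error of the resulting *filter*, and the effects of CRPS, restricted capacity, imperfect optimization and parameter learning.

There are two obstacles. First, the loss compares the learned filter with an update of itself, so small local inconsistencies can accumulate. Second, the comparison uses reverse KL, which the information lost by truncating the window does not directly control. We address both and determine the worst-case size of the accumulation.

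**Contributions.**

- **Oracle inequality.** We bound the error of any fitted model in terms of window information loss and excess training loss (Theorem 1). The original recovery theorem is the case in which both vanish.
- **No reverse forgetting.** A mixture over window lengths attains a small gap using only forward information and one finite reverse divergence (Proposition 2). This also gives convergence for models on which no memory condition is imposed (Corollaries 1 and 2).
- **Sharpness.** The amplification factor in Theorem 1 is attained by global minimizers with unlimited capacity, for every CRPS weight (Theorem 2).

## 2 PROBLEM SETTING

Consider a state-space model (SSM) on Polish spaces with densities $(p_0,p^{\rm dyn}_\theta,p^{\rm obs}_\theta)$ and signal kernel $P_\theta$. The parameter θ includes the prior. The data follow $p^\star=p_{\theta^\star}$ and need not be stationary. For $s\le0$, $Y_s$ is a padding symbol. Fix $1\le\tau\le T$, and write $W_t=Y_{t-\tau+1:t}$ and $\langle u_t\rangle=T^{-1}\sum_{t=1}^Tu_t$.

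We use $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, for which $\mathrm{TV}\le H$ and $H^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$. The letter $C$ denotes absolute constants.

A recognition model $q$ consists of arbitrary conditional densities $q_t^F(x_t\mid W_t)$ and $q_t^B(x_{t-1}\mid x_t,W_{t-1})$. Shared flows are a special case. The expected gap of the local recursive ELBO, $\mathbb E[\log p^\star(Y_t\mid Y_{1:t-1})-\mathcal L_t]$, is $\delta_t=\mathrm{KL}(\mu_t\|\nu_t)$, where

$$
\begin{aligned}
\mu_t&=p^\star(y_{1:t})\,q_t^F(x_t\mid W_t)\,q_t^B(x_{t-1}\mid x_t,W_{t-1}),\\
\nu_t&=p^\star(y_{1:t-1})\,q_{t-1}^F(x_{t-1}\mid W_{t-1})\,p_\theta^{\rm dyn}(x_t\mid x_{t-1})\,p_\theta^{\rm obs}(y_t\mid x_t).
\end{aligned}\tag{1}
$$

At the boundary, $\mu_1=p^\star(y_1)q_1^F$ and $\nu_1=p_0\,p_\theta^{\rm obs}$. Up to an additive constant, the expected NFF loss per step is

$$
\mathcal J(\theta,q)=\Delta(\theta,q)+\lambda\mathcal R(\theta,q),\qquad \Delta=\langle\delta_t\rangle,\qquad \mathcal R=\Big\langle\sum_{h,j}c_{t,h,j}\,\mathbb E\,\mathrm{CRPS}_{t,h,j}\Big\rangle .
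$$

Here $\lambda,c_{t,h,j}\ge0$, and $\mathrm{CRPS}_{t,h,j}$ scores the forecast of $Y_{t+h,j}$, $t+h\le T$, obtained by propagating $q^F_t$ through the model θ. Scored observations are assumed integrable.

> **Problem setting.**
> **Provided:** any pair $(\theta,q)$ with finite loss, whose excess loss is $\eta=\big(\mathcal J(\theta,q)-\inf_{q'}\mathcal J(\theta^\star,q')\big)_+$.
> **Goal:** bound $\mathrm{Err}(q)=\langle\mathbb E H^2(q_t^F,f_t)\rangle$, where $f_t=p^\star(X_t\mid Y_{1:t})$.

The quantity η collects approximation, estimation and optimization errors.

A learned θ is identifiable only up to observational equivalence, so we also use a joint error. For $\tau\le L\le T$, let $Q_t^L$ be the law of $(X_t,Y_{t-L+1:t})$ under $\mu_t$, and let $\Pi_t^L$ be its law under $p_\theta$. Set

$$\mathrm{Err}_L(\theta,q)=\langle H^2(Q_t^L,\Pi_t^L)\rangle .$$

This bounds the mean squared Hellinger distance between the true and fitted laws of $L$ consecutive observations. By the triangle inequality, $4\,\mathrm{Err}_L$ also bounds the mean squared distance from $q_t^F$ to $p_\theta(X_t\mid Y_{t-L+1:t})$.

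## 3 FILTER IDENTIFICATION WITHOUT EXACT MEMORY

### 3.1 WINDOW INFORMATION AND SIGNAL MIXING

Let $a_t^k=p^\star(X_t\mid Y_{t-k+1:t})$ for $k\ge0$, and define

$$
\varepsilon_k=\langle\mathbb E\,\mathrm{KL}(f_t\|a_t^k)\rangle,\qquad
\iota_k=\langle\mathbb E\,\mathrm{KL}(a_t^{k+1}\|a_t^k)\rangle,\qquad
B_k=\langle\mathbb E\,\mathrm{KL}(a_t^k\|a_t^{k+1})\rangle .
$$

Thus $\varepsilon_k=\sum_{j\ge k}\iota_j$ is the smallest KL error of any filter with window $k$, even one trained on latent states. Also put $A_{k,t}=I(Y_t;Y_{1:t-k-1}\mid Y_{t-k:t-1})$ and $A_k=\langle A_{k,t}\rangle$.

The symmetrized information is $\mathrm{SI}_k=\iota_k+B_k$. Set $\tau'=\lfloor\tau/2\rfloor$ and $\mathrm{SI}=\min_{k\le\tau'}\mathrm{SI}_k$. If $X_t'$ is an independent copy of $X_t$, then

$$\mathrm{SI}\le \mathrm{SI}_0=\big\langle\mathbb E\,\mathrm{KL}\big(p_{\theta^\star}^{\rm obs}(\cdot\mid X_t)\,\|\,p_{\theta^\star}^{\rm obs}(\cdot\mid X_t')\big)\big\rangle .$$

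For $Y_t\sim\mathcal N(h(X_t),\sigma^2I)$, this is the signal-to-noise ratio $\langle\operatorname{tr}\operatorname{Cov}h(X_t)\rangle/\sigma^2$.

The Dobrushin coefficient of a kernel is $\varrho(P)=\sup_{x,x'}\mathrm{TV}(P(x,\cdot),P(x',\cdot))$. The mixing time is $m(\theta)=\inf\{m\ge1:\varrho(P_\theta^m)\le1/4\}$, which may be infinite. It concerns the unobserved signal alone. A signal can mix in two steps while its filter never forgets the initial law (Tong & van Handel, 2012, Example 1.1).

CRPS enters through $\Lambda=\lambda M\sum_{h,j}h\max_tc_{t,h,j}$, where $M$ is the supremum of $\mathbb E[|Y_{t+h,j}|\mid X_t=x]$ over $x$ and all scored triples. We set $\Lambda=0$ if $\lambda=0$.

### 3.2 ORACLE INEQUALITY

**Theorem 1 (Recovery from the NFF loss).** *Let $n=\min\{T,\tau+m(\theta)\}$ and*

$$\Gamma=\min\Big\{B_\tau,\ C(1+\Lambda)\Big(\frac{\varepsilon_{\tau'}}{\tau}+e^{-\tau}\,\mathrm{SI}\Big)\Big\},$$

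*where the second entry is read as $+\infty$ if $\Lambda=\infty$. Every pair $(\theta,q)$ with finite loss satisfies*

$$\mathrm{Err}_\tau(\theta,q)\le4n^2(\Gamma+\eta).\tag{2}$$

*If $\theta=\theta^\star$, then*

$$\mathrm{Err}(q)\le2\varepsilon_\tau+8n^2(\Gamma+\eta).\tag{3}$$

Exact memory gives $\varepsilon_\tau=B_\tau=0$, and a global minimizer in a realizable family then has $\eta=0$. Hence (3) contains the original theorem, even if $m=\infty$. For $\tau\ge m$, bounded Λ and $\eta=0$, the error is $O(\tau\varepsilon_{\tau'}+\tau^2e^{-\tau}\mathrm{SI})$, uniformly in $T$.

The proof combines two results. The first treats the state and the window as one Markov chain. This chain mixes after $L+m$ steps whether or not the filter is stable.

**Proposition 1 (From gap to error).** *If $\Delta(\theta,q)<\infty$ and $\tau\le L\le T$, then*

$$\mathrm{Err}_L(\theta,q)\le4\min\{T,L+m(\theta)\}^2\,\big(\Delta(\theta,q)-A_L\big).$$

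With $L=T$ and zero gap, this also returns the original identification of a learned θ up to observational equivalence.

The second result supplies a new comparison model. A Bayes update turns a window of length $k$ into one of length $k+1$. A mixture over window lengths therefore overlaps with its own update, which keeps the reverse KL under control. Let $\mathcal R_\tau$ be the CRPS risk of $a^\tau$ under $\theta^\star$.

**Proposition 2 (Attainable loss).** *Let $0\le k_0<\tau$ and $0<\gamma\le1/4$. Define $q^\gamma$ by $q_t^F=\sum_{k=k_0}^\tau w_ka_t^k$, with probability weights $w_k\propto\gamma^{\tau-k}$, and $q_t^B\propto q_{t-1}^Fp^{\rm dyn}_{\theta^\star}$. If $\Lambda<\infty$, then*

$$
\mathcal J(\theta^\star,q^\gamma)-\lambda\mathcal R_\tau\le C(1+\Lambda)\log\tfrac1\gamma\sum_{i=0}^{\tau-k_0}(i+2)\gamma^i\,\iota_{\max\{\tau-i-1,\,k_0\}}+\gamma^{\tau-k_0}B_{k_0}.
$$

In particular, if $\varepsilon_k\le C_F\rho^k$ for all $k$ and some $B_{k_0}$ is finite, then $\gamma=\rho/4$ gives a gap of order $\rho^\tau$. This is the rate in Corollary 1 of Anonymous (2026), without its reverse-KL forgetting assumption.

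The next two statements take $\theta=\theta^\star$ and $\Lambda<\infty$, and impose no condition on the memory of the filter.

**Corollary 1 (Contracting signals).** *If $\varrho(P_{\theta^\star})\le\rho$ with $0<\rho<1$, then*

$$\mathrm{Err}(q)\le\frac{\eta+C(1+\Lambda)\log(4/\rho)\,\mathrm{SI}_0\,\rho^{\tau-1}}{(1-\sqrt\rho)^2}.$$

This covers any bounded transition mean with nondegenerate additive Gaussian noise, which is the form of the clipped Lorenz–96 transition used by NFF.

**Corollary 2 (Consistency).** *Fix a stationary SSM with $m(\theta^\star)<\infty$, a strictly positive observation density, $\mathrm{SI}_0<\infty$ and $I(X_1;X_2)<\infty$. If $\tau\to\infty$ and $\eta\to0$ with Λ bounded, then $\mathrm{Err}(q)\to0$ uniformly in $T\ge\tau$.*

### 3.3 SHARPNESS

**Theorem 2 (Collapse at the global optimum).** *There is an absolute constant $n_0$ with the following property. Let $\tau,m\ge2$, $n=\tau+m\ge n_0$ and $T\ge n^2$. There are stationary finite-state SSMs with mixing time at most $m$ such that, for $\theta=\theta^\star$ and all CRPS weights:*

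1. *The first has exact $(\tau+1)$-step memory and $\varepsilon_\tau+B_\tau+\mathrm{SI}+\varepsilon_{\tau'}/\tau\le C/n^2$. Every global minimizer of $\mathcal J$ has $\mathrm{Err}\ge1/16$.*
2. *The second has exact τ-step memory. Some $q$ has $\eta\le C/n^2$ and $\mathrm{Err}(q)\ge1/16$.*

*Both statements remain true if recognition models must be time-homogeneous.*

Thus the factor $n^2$ in (3) cannot be replaced by $o(n^2)$ in front of $B_\tau$, of $\varepsilon_{\tau'}/\tau$, or of η, whatever the relative sizes of τ and $m$. Appendices A–C prove the upper bounds. Section 5 and Appendix D prove Theorem 2.

## 4 RELATED WORK

**Guarantees for learned filters.** NFF builds on the filtering/backward factorization of Campbell et al. (2021). The gap identity, the window oracle $a^\tau$ and its gap $A_\tau+B_\tau$ are due to Anonymous (2026). Bach et al. (2026) prove recovery under realizability, and Cui et al. (2026) decompose the smoothing error of conditional flows. Both train on simulated states. Gassiat & Le Corff (2023) prove a finite-sample oracle inequality under strong mixing for the full-sequence ELBO. That gap contains the divergence from the model's posterior directly, so the accumulation studied here does not arise.

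**Short windows.** Sharan et al. (2018) bound the prediction loss of a short window by a mutual-information chain rule, and Park & Tu (2026) extend this to continuous-state dynamics. Lemma 2 is an argument of the same kind. These works control the predictive term $A_k$, rather than the reverse term or the error of a loss minimizer. Kara & Yüksel (2022) analyze finite windows in control through filter stability.

**Contraction and perturbation.** Summing local errors along a mixing chain is a standard technique (Mitrophanov, 2005). Boyen & Koller (1998) used one-step contraction for approximate filters, and Corollary 1 follows their idea. Lemma 1 is known (Del Moral et al., 2003). Corollary 2 uses the stability theorem of van Handel (2009a), in the spirit of the time-average approximation result of van Handel (2009b). The random masks in Section 5 adapt the classical parity example of an unstable filter, which goes back to Kaijser (1975).

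## 5 COUNTEREXAMPLES

**Design.** Each model has a hidden label $S_t$ about which the data say nothing. For some label values, called *live*, the state retains a trace of an observation that has just left the window. This costs order $a^2$ per step in the ELBO, for a parameter $a\in[0,1/2]$. Moving probability off the live labels is wrong but costs only order $n^{-2}$.

### 5.1 A DELAY LINE

A *fresh* sign is uniform on $\{\pm1\}$ and independent of all earlier variables. A register of τ signs evolves as follows: $Z_t^0$ is fresh, and $Z_t^i=\xi_t^iZ_{t-1}^{i-1}$ for $1\le i<\tau$, with fresh masks $\xi_t^i$. The outgoing sign is $O_t=Z_{t-1}^{\tau-1}$.

Independent noisy channels produce signs $U_t$ and $V_t$ with

$$\mathbb E[U_t\mid Z_t^0]=aZ_t^0,\qquad \mathbb E[V_t\mid O_t]=O_t/2 .$$

An independent label system supplies a sign $\kappa_t$, and the state stores $D_t=\kappa_tO_t$. The observation $Y_t$ consists of $(\xi_t,U_t,V_t)$ and the observed variables of the label system. The state $X_t$ consists of $(Y_t,Z_t,D_t)$, the label, and the key register of Section 5.3 if present.

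### 5.2 A SLOW LABEL, FOR $m\ge\tau$

The label $S_t\in\{0,1\}$ flips with probability $1/m$ at each step, and label 1 is live. Set $\kappa_t=\bar\kappa_t:=1$ if $S_t=1$, and take $\kappa_t$ fresh otherwise.

The register $Z$ becomes uniform after one step. After two or more steps, the state therefore depends on its initial value only through the current label. Hence $\varrho(P^m)\le(1-2/m)^m<1/4$.

### 5.3 A MASKED LABEL, FOR $2\le m<\tau$

Let $\ell=\tau'-1$, and let $r\le\ell$ be an integer constant chosen in Appendix D. The label follows $S_t=S_{t-1}+\zeta_t$ in $\mathbb Z_{2r}$, where the $\zeta_t$ are independent, uniform and observed. Independently at each time, with probability $r/\ell$, an observed *call* names a uniform element of $\mathbb Z_{2r}$.

A hidden key register evolves by $\kappa_t^0=\chi_t^0$ and $\kappa_t^i=\chi_t^i\kappa_{t-1}^{i-1}$ for $1\le i<\ell$, with fresh observed masks $\chi_t^i$. If the call at time $t$ names $S_t$, the whole register is instead replaced by fresh hidden signs. The output is $\kappa_t=\kappa_{t-1}^{\ell-1}$.

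The observed increments allow a label value at time $t$ to be traced backward. For $t>\ell$, the value is live if its trace was not called at times $t-\ell,\dots,t-1$. No value is live for $t\le\ell$. If $S_t$ is live, $\kappa_t$ equals the observed sign $\bar\kappa_t=\prod_{i<\ell}\chi^i_{t-\ell+i}$. Otherwise it is uniform given the label and the observations. Both $\bar\kappa_t$ and the set of live values are functions of the last $\tau'$ observations.

After one step, the label and both registers are jointly uniform. Hence $\varrho(P^2)=0$.

**Takeaways.** Mode collapse in NFF can be a property of the objective itself, and can occur with unlimited capacity and exact optimization. In these models CRPS cannot prevent it, because a collapsed filter can forecast all future observations exactly.

## 6 LIMITATIONS

The bounds concern the expected loss. We do not bound η for a particular architecture, optimizer or sample size. Uniformity in $T$ requires a uniformly ergodic signal; otherwise Theorem 1 holds with $n=T$. The constants $C$ are dimension-free, but $m$, $(1-\rho)^{-1}$ and the information quantities can be large in high dimensions. Theorem 2 establishes the worst-case amplification factor. Its models vary with τ and $m$ and have noiselessly observed coordinates, so it does not show that collapse occurs in a given physical system.

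## 7 CONCLUSION

A low NFF loss implies an accurate filter without exact memory. Truncation and training errors are amplified by at most the square of the window length plus the signal's mixing time, and global minimizers can attain this amplification.

## A FROM THE EXPECTED GAP TO THE FILTERING ERROR

**Lemma 1 (Contraction).** *A Markov kernel $K$ contracts both $H^2$ and KL by the factor $\varrho(K)$.*

*Proof.* For $s\ge1$, let $E_s(\mu,\nu)=\sup_A(\mu-s\nu)(A)$. The Jordan decomposition is $\mu-s\nu=\alpha\pi_+-(\alpha+s-1)\pi_-$, where $\pi_\pm$ are probability measures and $\alpha=E_s(\mu,\nu)$. Hence $E_s(\mu K,\nu K)\le\alpha\,\mathrm{TV}(\pi_+K,\pi_-K)\le\varrho(K)E_s(\mu,\nu)$. The claim follows from two identities, each obtained by integrating pointwise:

$$H^2=\tfrac12\int_1^\infty\frac{E_s(\mu,\nu)+E_s(\nu,\mu)}{s^{3/2}}\,ds,\qquad \mathrm{KL}(\mu\|\nu)=\int_1^\infty\Big(\frac{E_s(\mu,\nu)}s+\frac{E_s(\nu,\mu)}{s^2}\Big)ds.\qquad\square$$

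**Proof of Proposition 1.** Drop the superscript $L$. Let $K$ be the kernel that advances the state under θ, draws an observation and shifts the window. Then $\Pi_t=\Pi_{t-1}K$. We use the convention $Q_0K=\Pi_1$.

Condition on $(Y_{t-L:t},X_{t-1},X_t)$. Since $L\ge\tau$, the older observations have law $p^\star(\cdot\mid Y_{t-L:t})$ under $\mu_t$ and law $p^\star(\cdot\mid Y_{t-L:t-1})$ under $\nu_t$. The mean KL between these laws is $A_{L,t}$. The chain rule and data processing give

$$\tilde\delta_t:=\delta_t-A_{L,t}\ \ge\ \mathrm{KL}(Q_t\|Q_{t-1}K)\ \ge\ H^2(Q_t,Q_{t-1}K).\tag{4}$$

The output of $K^{L+m}$ depends on its input only through the state reached after $m=m(\theta)$ steps. Therefore $\varrho(K^{L+m})\le1/4$.

Put $n=\min\{T,L+m\}$ and $d_t=H(Q_t,\Pi_t)$, with $d_t=\tilde\delta_t=0$ for $t\le0$. Telescope back $n$ steps, or to the boundary if $t\le n$. By (4) and Lemma 1,

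$$d_t\le\tfrac12d_{t-n}+\sum_{i=0}^{n-1}\tilde\delta_{t-i}^{1/2}.$$

Taking Euclidean norms over $1\le t\le T$ gives $\|d\|\le\frac12\|d\|+n\big(\sum_t\tilde\delta_t\big)^{1/2}$. Thus $\langle d_t^2\rangle\le4n^2(\Delta-A_L)$. □

## B THE ATTAINABLE LOSS

**Lemma 2 (Monotonicity).** *For $k\ge0$, we have $\iota_{k+1}\le\iota_k$ and $A_k\le\iota_k$.*

*Proof.* The chain rule and data processing give

$$
\begin{aligned}
&I(Y_t;Y_{t-k-1}\mid Y_{t-k:t-1})+I(X_t;Y_{t-k-1}\mid Y_{t-k:t})\\
&\qquad=I(X_t,Y_t;Y_{t-k-1}\mid Y_{t-k:t-1})\le I(X_{t-1};Y_{t-k-1}\mid Y_{t-k:t-1}).
\end{aligned}
$$

The left side vanishes at $t=1$. Let $e_k$ be the time average of its first term. Averaging yields $e_k+\iota_{k+1}\le\iota_k$. Summing this inequality gives $A_k=\sum_{j\ge k}e_j\le\iota_k$. □

**Lemma 3 (KL to a mixture).** *For probability measures $\mu,\nu,\nu'$ and $0<\alpha\le1$,*

$$\mathrm{KL}\big(\mu\,\|\,\alpha\nu+(1-\alpha)\nu'\big)\le\mathrm{KL}(\mu\|\nu)+\big(3+4\log\tfrac1\alpha\big)H^2(\mu,\nu').$$

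*Proof.* Let $\psi(u)=u-1-\log u\ge0$. In terms of densities, $\mathrm{KL}(\mu\|\nu)=\int_{\mu>0}\mu\,\psi(\nu/\mu)+\nu(\{\mu=0\})$. The comparison on $\{\mu=0\}$ is immediate. Elsewhere, put $u=\nu/\mu$ and $v=\nu'/\mu$.

If $v\ge1/4$, convexity gives $\psi(\alpha u+(1-\alpha)v)\le\psi(u)+\psi(v)$. Moreover, $\psi(v)=(\sqrt v-1)^2+2\psi(\sqrt v)\le3(\sqrt v-1)^2$, because $\psi(s)\le(s-1)^2$ for $s\ge1/2$.

If $v<1/4$, then $4(1-\sqrt v)^2>1$, and

$$\psi(\alpha u+(1-\alpha)v)\le u+v-1-\log(\alpha u)\le\psi(u)+\big(1+4\log\tfrac1\alpha\big)(1-\sqrt v)^2 .$$

Integrating against μ proves the claim. □

**Proof of Proposition 2.** Fix $t$, and define laws of $(Y_{1:t},X_t)$ by

$$F_k=p^\star(y_{1:t})\,a_t^k(x_t),\qquad G_k=p^\star(y_{1:t-1})\,p^\star(y_t\mid y_{t-k:t-1})\,a_t^{k+1}(x_t).$$

The law $G_k$ results from propagating $a_{t-1}^k$ by one step, and at $t=1$ it equals $\nu_1$. The chosen backward factor cancels in (1), so

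$$\delta_t=\mathrm{KL}\Big(\sum_kw_kF_k\,\Big\|\,\sum_kw_kG_k\Big).$$

The chain rule gives, for $k\le\tau$,

$$\langle\mathrm{KL}(F_{k+1}\|G_k)\rangle=A_k,\qquad\langle\mathrm{KL}(F_k\|G_k)\rangle=A_k+B_k,\qquad\langle\mathrm{KL}(F_{\tau+1}\|F_k)\rangle=\sum_{j=k}^\tau\iota_j.\tag{5}$$

By the triangle inequality through $F_{\tau+1}$ and Lemma 2,

$$\langle H^2(F_k,G_\tau)\rangle\le2(\tau-k+2)\,\iota_k.\tag{6}$$

*Regrouping the mixture.* Set $\alpha_{k_0}=1/2$, $\alpha_{k_0+1}=\gamma/2$, and $\alpha_k=\gamma$ for $k\ge k_0+2$. Write $k^-=\max\{k-1,k_0\}$. Then

$$\sum_kw_kG_k=\sum_kw_k\big[\alpha_kG_{k^-}+(1-\alpha_k)G_\tau\big].$$

Indeed, the coefficients of $G_k$ agree for $k<\tau$ because $w_k=\gamma w_{k+1}$. The coefficients of $G_\tau$ then agree by normalization.

Apply joint convexity of KL, Lemma 3 with $\alpha_k\ge\gamma/2$, and then (5), (6) and Lemma 2. This gives

$$\Delta(\theta^\star,q^\gamma)\le w_{k_0}B_{k_0}+\sum_kw_k\Big[\iota_{k^-}+2\big(3+4\log\tfrac2\gamma\big)(\tau-k+2)\,\iota_k\Big].\tag{7}$$

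*The CRPS term.* Suppose $\lambda>0$, and fix $(t,h,j)$. Let $\pi,\pi'$ be the forecasts from $f_t$ and $a_t^k$. The expected excess CRPS of $\pi'$ over π is $\mathbb E\int(\pi(I_z)-\pi'(I_z))^2dz$, where $I_z=(z,\infty)$ for $z\ge0$ and $I_z=(-\infty,z]$ for $z<0$.

By Cauchy–Schwarz, the integrand is at most $2H^2(\pi,\pi')(\pi+\pi')(I_z)$. Both forecasts have first absolute moment at most $M$. The excess is therefore at most

$$4M\,\mathbb EH^2(\pi,\pi')\le4M\,I(Y_{t+1:t+h};Y_{1:t-k}\mid Y_{t-k+1:t})=4M\sum_{i=0}^{h-1}A_{k+i,\,t+i+1}.$$

After weighting, averaging and multiplying by λ, Lemma 2 bounds this by $4\Lambda\iota_k$. CRPS is convex in the forecast, and $\mathcal R_\tau$ is at least the risk of $f$. Hence

$$\lambda\big(\mathcal R(\theta^\star,q^\gamma)-\mathcal R_\tau\big)\le4\Lambda\sum_kw_k\iota_k .$$

Add this to (7), use $w_k\le\gamma^{\tau-k}$ and $\iota_k\le\iota_{k^-}$, and substitute $i=\tau-k$. □

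## C THE ORACLE INEQUALITY AND ITS CONSEQUENCES

**Proof of Theorem 1.** Every forecast produced by $(\theta,q)$ is a function of $W_t$. The forecasts of $a^\tau$ under $\theta^\star$ are the true conditional laws given $W_t$. Propriety of CRPS thus gives $\mathcal R(\theta,q)\ge\mathcal R_\tau$. For every comparison model $q'$, it follows that

$$\Delta(\theta,q)\le\eta+\mathcal J(\theta^\star,q')-\lambda\mathcal R_\tau.\tag{8}$$

First take $q'=a^\tau$ with its exact backward factor. By (5), the right side equals $\eta+A_\tau+B_\tau$.

Next take $q'=q^\gamma$, with $\gamma=e^{-4}/2$ and with $k_0\le\tau'$ attaining SI. We split the sum in Proposition 2.

- For $i\le\tau/4$, there are at least $\tau/4$ integers from $\tau'$ to $\tau-i-1$. Monotonicity gives $\iota_{\tau-i-1}\le4\varepsilon_{\tau'}/\tau$.
- For $i>\tau/4$, we have $\gamma^i\le e^{-\tau}2^{-i}$, and the information term is at most $\iota_{k_0}\le\mathrm{SI}$.

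Also $\gamma^{\tau-k_0}B_{k_0}\le e^{-\tau}\mathrm{SI}$. Therefore

$$\Delta(\theta,q)\le\eta+C(1+\Lambda)\big(\varepsilon_{\tau'}/\tau+e^{-\tau}\mathrm{SI}\big).\tag{9}$$

Since $0\le A_\tau\le\Delta(\theta,q)<\infty$, the two comparisons show that $\Delta-A_\tau\le\Gamma+\eta$. Proposition 1 with $L=\tau$ proves (2).

For $\theta=\theta^\star$, we have $\mathrm{Err}_\tau=\langle\mathbb EH^2(q_t^F,a_t^\tau)\rangle$. The inequality $H^2(q_t^F,f_t)\le2H^2(q_t^F,a_t^\tau)+2\,\mathrm{KL}(f_t\|a_t^\tau)$ then proves (3). □

The two remaining proofs use the notation of Appendix A with $L=T$ and $P=P_{\theta^\star}$.

**Proof of Corollary 1.** By the chain rule and Lemma 1,

$$I(X_t;Y_{t-k-1}\mid Y_{t-k:t})\le I(X_t;Y_{t-k-1}\mid Y_{t-k:t-1})=\mathbb E\,\mathrm{KL}(a_{t-1}^{k+1}P\,\|\,a_{t-1}^kP)\le\rho\,\mathbb E\,\mathrm{KL}(a_{t-1}^{k+1}\|a_{t-1}^k).$$

Hence $\iota_k\le\rho^k\iota_0$. Proposition 2 with $k_0=0$ and $\gamma=\rho/4$, together with (8), bounds Δ by the stated numerator.

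The laws $Q_{t-1}$ and $\Pi_{t-1}$ have the same observation marginal, so

$$H^2(Q_{t-1}K,\Pi_t)=\mathbb EH^2(q_{t-1}^FP,f_{t-1}P)\le\rho\,d_{t-1}^2 .$$

Thus $d_t\le\sqrt\rho\,d_{t-1}+\sqrt{\delta_t}$. Taking Euclidean norms gives $\mathrm{Err}(q)\le\Delta/(1-\sqrt\rho)^2$. □

**Proof of Corollary 2.** Conditional independence gives $\varepsilon_{\tau'}\le\varepsilon_0\le I(X_1;X_2)+\iota_0$. By (9), $\Delta\to0$ uniformly in $T$.

Let π be the stationary law. We use van Handel (2009a, Theorem 5.2) in the following form. If the signal is aperiodic and positive Harris recurrent and the observation density is strictly positive, then the filters started from any law μ and from π merge in total variation, almost surely under the model started from μ. Our signal is uniformly ergodic, so the theorem applies.

Let $\sigma_k(x)$ be the expected total variation distance between these two filters after $k$ observations, for $\mu=P(x,\cdot)$. By bounded convergence, $\pi(\sigma_k)\to0$.

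Fix $k$ and let $t>k$. Let ♯ be the kernel that keeps $Y_{1:t}$ and redraws $X_t$ from $a_t^k$. Put $Q'=Q_{t-k}K^k$, and let $Q^X_t$ denote the state marginal of $Q_t$. Convexity gives

$$\mathrm{TV}(Q',Q'^\sharp)\le\pi(\sigma_k)+\mathrm{TV}(Q_{t-k}^X,\pi),\qquad\mathrm{TV}(\Pi_t,\Pi_t^\sharp)\le\pi(\sigma_k).$$

Since $Q_t^\sharp=\Pi_t^\sharp$, the triangle inequality yields

$$\mathrm{TV}(Q_t,\Pi_t)\le2\,\mathrm{TV}(Q_t,Q')+\mathrm{TV}(Q_{t-k}^X,\pi)+2\pi(\sigma_k).$$

By (4), $\mathrm{TV}(Q_t,Q')\le\sum_{i<k}\sqrt{\delta_{t-i}}$. The argument of Appendix A, applied to the state marginals, gives $\langle H^2(Q_t^X,\pi)\rangle\le4m^2\Delta$. Consequently,

$$\tfrac12\mathrm{Err}(q)\le k/T+2(k+m)\sqrt\Delta+2\pi(\sigma_k).$$

Let $\tau\to\infty$ and $\eta\to0$, and then let $k\to\infty$. □

## D PROOF OF THEOREM 2

Use the model of Section 5.2 if $m\ge\tau$ and that of Section 5.3 otherwise, started in stationarity. Global minimizers exist because the loss is lower semicontinuous on a finite product of simplices. For $t>\tau$, the true label is live with probability at least $1/2$. In Section 5.3 this follows from a union bound over ℓ possible calls.

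Write $\tilde U_t^i=U_{t-i}\,\xi_{t-i+1}^1\cdots\xi_t^i$ and $\tilde U_t=\tilde U_{t-1}^{\tau-1}$. The sign $\tilde U_t$ is determined by $W_{t-1}$ but not by $W_t$.

**Step 1: window posteriors.** Let $k\ge\tau'$. By the independence built into the models, $a_t^k$ has the following form.

- The label is uniform. Given the label, the key register has the same law as under $f_t$.
- The signs $Z_t^i$ are independent of each other and of the remaining coordinates. Their means are $a\tilde U_t^i$ if $i<\min\{k,t\}$, and zero otherwise.
- Given the label, $D_t$ is independent of both registers. It is uniform if the label is not live. If the label is live, $o=\bar\kappa_tD_t$ has law proportional to $1+oV_t/2$ when $\min\{k,t\}\le\tau$, and to $(1+oV_t/2)(1+ao\tilde U_t)$ otherwise.

In particular, $a_t^{\tau+1}=f_t$. For $\tau'\le k\le\tau$, the laws $a_t^k$ and $a_t^{k+1}$ differ only in the conditional law of one sign. Its probabilities lie in $[1/10,9/10]$ and change by $O(a)$. Both conditional KL divergences are therefore at most $C_1a^2$, for an absolute constant $C_1\ge1$. Hence

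$$\varepsilon_\tau+B_\tau+\mathrm{SI}+\varepsilon_{\tau'}/\tau\le Ca^2.\tag{10}$$

**Step 2: every model pays for live mass.** We claim that any $q$ with finite gap satisfies

$$\delta_t\ge\frac{a^2}{32}\,\mu_t(S_t\text{ is live}),\qquad t>\tau.\tag{11}$$

Finite gap implies $\mu_t\ll\nu_t$ for all $t$. By induction on $t$, both laws are absolutely continuous with respect to the true law.

For $z=\pm1$, let $E_z=\{S_t\text{ is live},\ \bar\kappa_tD_t=z\}$. Then $E_z=\{S_t\text{ is live},\ O_t=z\}$ holds $\nu_t$-almost surely. Under $\nu_t$, the sign $V_t$ is generated from $O_t$ with independent noise. For $u=\pm1$, it follows that

$$\nu_t(E_z,\tilde U_t=u,V_t=z)=3\,\nu_t(E_z,\tilde U_t=u,V_t=-z).\tag{12}$$

The event $E_z$ is determined by $(X_t,W_t)$. Under $\mu_t$, the state depends on the data only through $W_t$, and $p^\star(\tilde U_t=u\mid W_t)=\frac12(1+auV_t/2)$. Hence

$$\mu_t(E_z,\tilde U_t=u,V_t=v)=\tfrac12(1+auv/2)\,\mu_t(E_z,V_t=v).\tag{13}$$

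Define nonnegative numbers by $\alpha_\pm^2=\frac12(1\pm a/2)$, $x^2=\mu_t(E_z,V_t=z)$ and $y^2=3\mu_t(E_z,V_t=-z)$. For each $u$, (12) places the square roots of the two $\nu_t$-probabilities on the line $s_1=\sqrt3\,s_2$. The squared distance of a point $(s_1,s_2)$ from this line is $(s_1-\sqrt3s_2)^2/4$. By (13), the four cells within $E_z$ contribute to $H^2(\mu_t,\nu_t)$ at least

$$\tfrac14\big[(\alpha_+x-\alpha_-y)^2+(\alpha_-x-\alpha_+y)^2\big]\ge\tfrac14(\alpha_+-\alpha_-)^2(x^2+y^2)\ge\frac{a^2}{32}\,\mu_t(E_z).$$

The first inequality uses $2xy\le x^2+y^2$. The second uses $\alpha_+^2-\alpha_-^2=a/2$ and $(\alpha_++\alpha_-)^2\le2$. Summing over $z$ proves (11).

**Step 3: a collapsed comparison model.** Let $b_t$ be a label distribution determined by $W_t$. Define $q^\circ$ by $q_t^F=b_t(S_t)\,a_t^\tau(\cdot\mid S_t)$ and $q_t^B\propto q^F_{t-1}p^{\rm dyn}_{\theta^\star}$.

Future observations depend on the state only through $Z_t$, whose law under $q^\circ$ is exact. Thus all its observation forecasts are exact, and its CRPS risk is minimal.

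The transition uses only the label and the registers. By Step 1, the Bayes update of $q_{t-1}^F$ is therefore $\tilde b_t(S_t)f_t(\cdot\mid S_t)$. Here $\tilde b_t$ is $b_{t-1}$ moved by the label transition, given $\zeta_t$ in Section 5.3, and $\tilde b_1$ is uniform. The chain rule gives

$$\delta_t(q^\circ)\le\mathbb E\,\mathrm{KL}(b_t\|\tilde b_t)+C_1a^2\,\mathbb E\,b_t(\text{live})\,\mathbf 1_{t>\tau}.\tag{14}$$

Put $\omega=1/(512C_1)$. We now choose $b_t$, independently of $a$, so that for an absolute constant $C_2$,

$$\langle\mathbb E\,\mathrm{KL}(b_t\|\tilde b_t)\rangle\le C_2/n^2,\qquad\mathbb E\,b_t(\text{live})\le\omega\quad(t>\tau).\tag{15}$$

*Slow label.* Take $b_t(1)=\omega$. For $t\ge2$, we have $\tilde b_t(1)=\omega+(1-2\omega)/m\in[\omega,1/2]$. Bounding KL by $\chi^2$ gives a cost of at most $2/(\omega m^2)$. The first step costs at most $\log2$. Since $m\ge n/2$ and $T\ge n^2$, (15) follows.

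*Masked label.* Choose an integer $r$ with $e^{-r/4}\le\omega/2$, and put $\beta=\omega/(16r)$. For large $n_0$, we have $\ell\ge\max\{r,4,n/5\}$. With $\varphi(x)=\min\{x,1-x\}$, set

$$b_t(s)\propto\beta+\sum_{i=0}^{\ell}\varphi(i/\ell)\,\mathbf 1\{t-i\ge1\text{ and the trace of }s\text{ was called at time }t-i\}.$$

Let $N_t$ count the calls at times $t-\ell,\dots,t-1$, so that $\mathbb EN_t^2\le r+r^2$. The function φ is 1-Lipschitz and vanishes at both endpoints. Along each trace, the unnormalized weight thus changes by at most $N_t/\ell$ in one step, and its logarithm changes by at most $N_t/(\beta\ell)$.

Write $\tilde b_t\propto b_te^g$ with $|g|\le N_t/(\beta\ell)$. Hoeffding's lemma gives

$$\mathrm{KL}(b_t\|\tilde b_t)=\log b_t(e^g)-b_t(g)\le\frac{N_t^2}{2\beta^2\ell^2}.$$

This proves the first part of (15).

For $t>\tau$, some call has age in $[\ell/4,3\ell/4]$, except with probability at most $(1-r/\ell)^{\ell/4}\le e^{-r/4}$. On that event the total unnormalized weight is at least $1/4$, while each of the at most $2r$ live labels has weight β. Thus $\mathbb E\,b_t(\text{live})\le8r\beta+e^{-r/4}\le\omega$, which proves the second part.

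**Step 4: conclusion.** Take $a^2=512C_2/n^2$, which is at most $1/4$ for large $n_0$. Then (10) gives the required information bounds.

Let $q$ be a global minimizer. Since $q^\circ$ has minimal CRPS risk, $\Delta(q)\le\Delta(q^\circ)$. By (11), (14) and (15),

$$\frac1T\sum_{t>\tau}\mu_t(S_t\text{ is live})\le\frac{32C_2}{a^2n^2}+32C_1\omega=\frac18 .$$

The corresponding true average is at least $\frac12(1-\tau/T)\ge3/8$. Therefore $\langle\mathbb E\,\mathrm{TV}(q_t^F,f_t)\rangle\ge1/4$, and Jensen's inequality gives $\mathrm{Err}(q)\ge1/16$. This proves part 1.

For part 2, take $a=0$. By Step 1, the model has exact τ-step memory. By (14) and (15), $q^\circ$ has $\eta\le C_2/n^2$ and expected live mass at most $\omega\le1/8$ for $t>\tau$. The same comparison gives $\mathrm{Err}(q^\circ)\ge1/16$.

Finally, $q^\circ$ is a time-homogeneous function of the padded window. Both arguments therefore apply unchanged within the time-homogeneous class. □
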